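\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thm-restate}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}

\title{A PTAS for Polychromatic TSP with Constantly Many Colors\\ in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Polychromatic Traveling Salesman Problem} (PCTSP), $n$ points are split into $k$ color classes of equal size, and the tour must run through the colors in one repeating cyclic order.
Schibler, Suri and Xue proved that the Euclidean problem is APX-hard for unbounded $k$, and asked whether it has a PTAS for constant $k$.
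We give a deterministic PTAS for every constant $k$ in $\R^3$.
In the plane, the same algorithm runs in time $f(k,\eps)\,n^{O(1)}$.
In a fixed dimension $d\ge4$ it takes time $2^{O((\log n)^{(d-1)/2})}$ for constant $k$ and $\eps$, so the question remains open there.
We also show that for unbounded $k$ the planar problem is APX-hard even when the order of the colors is prescribed.
\end{abstract}

\section{Introduction}

The Euclidean Traveling Salesman Problem has a polynomial-time approximation scheme (PTAS), by the work of Arora~\cite{arora} and Mitchell~\cite{mitchell}.
Arora's algorithm is a dynamic program over a randomly shifted quadtree.
It rests on the fact that a tour can be patched, at small cost, so that it crosses each cell boundary only a few times.
Rao and Smith~\cite{rao} sped it up with light spanners, and Kisfaludi-Bak, Nederlof and W\k{e}grzycki~\cite{knw} obtained a Gap-ETH-tight dependence on the error.

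This paper is about a variant in which such patching is impossible.
An instance of \emph{Euclidean PCTSP} is a multiset $P$ of $n$ points in $\R^d$, partitioned into color classes $P_1,\dots,P_k$ of equal size.
For a cyclic order $\sigma$ of the colors, a \emph{$\sigma$-tour} visits every point once, and always moves from a point of one color to a point of the next color in $\sigma$.
The task is to find the shortest $\sigma$-tour over all $\sigma$.
If $\sigma$ is part of the input, we say that the order is \emph{prescribed}.
When a hyperplane separates two consecutive classes, every $\sigma$-tour crosses it at least $n/k$ times.
A dynamic program must therefore describe how a large flow is spread over the boundary of a cell.

PCTSP was introduced by Schibler, Suri and Xue~\cite{ssx}.
They gave a $(3-2\cdot10^{-36})$-approximation for metric instances and proved APX-hardness in $\R^2$ for unbounded $k$.
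Their closing question asks whether Euclidean PCTSP has a PTAS when $k$ is constant.
In that setting their algorithm, with Arora's scheme as its TSP subroutine, has ratio $2+\eps$.
The case $k=2$ is the Bipartite TSP, for which Anily and Hassin~\cite{anily} obtained the ratio $2.5$ and Chalasani, Motwani and Rao~\cite{chalasani} the ratio $2$.
We are not aware of a published approximation scheme even for $k=d=2$.

Colored problems that ask for one tour per color, with the tours pairwise noncrossing, have also been attacked with quadtrees~\cite{baligacs,dross}.
The difficulty there is topological and does not involve large flows.

\subsection{Main results}

Our main result answers the question of~\cite{ssx} in dimensions two and three.

\begin{restatable}{theorem}{scheme}\label{thm:scheme}
Fix $d\ge2$ and $\eps>0$. Euclidean PCTSP in $\R^d$ with $k\ge2$ colors, with free or prescribed order, has a deterministic $(1+\eps)$-approximation algorithm with running time
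\[
2^{\,Ck^d\left(\log k+(\log n)^{(d-1)/2}\right)}\cdot n^{C'},
\]
where $C$ depends only on $d$ and $\eps$, and $C'$ only on $d$. In particular:
\begin{enumerate}
\item in $\R^3$ there is a PTAS for every constant $k$;
\item in $\R^2$ the running time is $f(k,\eps)\,n^{O(1)}$, and there is a PTAS for $k=O((\log n)^{1/4})$.
\end{enumerate}
\end{restatable}

For $d\ge4$ this bound is quasi-polynomial, and we do not obtain a PTAS.

Here is the idea. Moving all crossings to a grid of portals with $m$ portals per side costs a $1/m$ fraction of the optimum on each of $h=O(\log n)$ levels.
This suggests $m\approx\log n$, which in $\R^3$ is too many even at one bit per portal.
We instead \emph{predict} the crossings from a spanner of the input and from coarse averages of the flow, and pay only for the change of these averages from one level to the next.
The averages form a martingale, so their total change over $h$ levels is of order $\sqrt h$ rather than $h$.
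Hence $m\approx\sqrt{\log n}$ suffices.
A multiscale code then describes a cell boundary with $O(m^{d-1})$ bits per color, which is $O(\log n)$ in $\R^3$.

Several ingredients are classical.
The square-root bound on the variation of a bounded martingale is well known (see Mertens and Zamir~\cite{mertens}), and our treatment of unbounded flows follows Gundy's decomposition~\cite{gundy}.
We use the hierarchical basis of hat functions~\cite{yserentant}, and we distribute bits over scales as in entropy bounds for function classes~\cite{birman}.
Connectivity is handled by patching the spanner, as in~\cite{arora,rao}.
What is new is the use of these tools to compress the boundary data of a dynamic program.

The reduction in~\cite{ssx} encodes a truth assignment in the choice of $\sigma$.
One might therefore hope that a prescribed order allows a PTAS for any number of colors. It does not.

\begin{restatable}{theorem}{hardness}\label{thm:hardness}
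There is a constant $\eps_0>0$ such that Euclidean PCTSP in $\R^2$, with prescribed order and with $k$ part of the input, is NP-hard to approximate within $1+\eps_0$.
\end{restatable}

\paragraph{Organization.}
Section~\ref{sec:pre} reformulates the problem and fixes notation.
Theorem~\ref{thm:scheme} is proved in Section~\ref{sec:scheme}, and Theorem~\ref{thm:hardness} in Section~\ref{sec:hard}.

\section{Preliminaries}\label{sec:pre}

We take $\sigma=(1,\dots,k)$, read colors modulo $k$, and write $\opt$ for the length of a shortest $\sigma$-tour.
The notation $O(\cdot)$ hides constants that depend only on $d$, while $O_\eps(\cdot)$ may also depend on $\eps$.
Logarithms are binary, and arithmetic on reals has unit cost.

\paragraph{Charges.}
A \emph{charge} is a finitely supported function $\alpha:\R^d\to\R$.
We write $\alpha(\varphi)=\sum_x\alpha(x)\varphi(x)$, and $\delta_x$ for the unit charge at $x$. Let
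\[
\|\alpha\|_*=\sup\{\alpha(\varphi):\varphi\text{ is $1$-Lipschitz}\}.
\]
If $\alpha$ sums to zero, then by linear programming duality $\|\alpha\|_*$ is the minimum cost of transporting its positive part to its negative part.
It is computed by a minimum-cost flow, which can be taken integral if $\alpha$ is integral.
For a $k$-tuple of charges, $\|\cdot\|_*$ is the sum over the entries.

\paragraph{Layers and skeletons.}
A \emph{node} is a pair $(x,c)$ with $x\in\R^d$ and $c\in[k]$.
An \emph{arc of layer $c$} leads from $(x,c)$ to $(y,c)$ and has length $|x-y|$.
Each input point $p\in P_c$ gives a \emph{switch}, which is a directed edge of length zero from $(p,c-1)$ to $(p,c)$.
For a multiset $A$ of arcs, $\len(A)$ is its total length.
Define $k$-tuples of charges $\partial A$ and $b$ by
\[
(\partial A)_c=\sum_{(x,c)\to(y,c)\text{ in }A}(\delta_x-\delta_y),
\qquad
b_c=\sum_{p\in P_c}\delta_p-\sum_{p\in P_{c+1}}\delta_p .
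\]
Note that $\|\partial A\|_*\le\len(A)$.
We call $A$ a \emph{skeleton} if all switches lie in one weakly connected component of the graph formed by $A$ and the switches.

\begin{lemma}\label{lem:skeleton}
Given a skeleton $A$, a $\sigma$-tour of length at most $\len(A)+\|b-\partial A\|_*$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
In each layer $c$, add the arcs of an optimal integral transport for $(b-\partial A)_c$.
Counting switches, every node now has equal in-degree and out-degree.
Take an Euler circuit of the component that contains the switches.
After a switch of color $c$ the circuit stays in layer $c$ until it uses a switch of color $c+1$.
Joining the input points in this order by straight segments gives the tour.
\end{proof}

\paragraph{Rounding and the spanner.}
It suffices to achieve the ratio $1+O(\eps)$ for $\eps\le1/2$.
We may assume that $n$ exceeds a constant depending on $d$ and $\eps$, and that the points do not all coincide.
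If $D$ is the side of a smallest bounding cube, snapping the points to a grid of spacing $\eps D/n$ changes the length of any tour by $O(\eps)\opt$.
After scaling and translating, the points lie in $\{K,2K,\dots,LK\}^d$ with $K=n^9$ and $L=O(n/\eps)$, and $\opt\ge K$.
Put $h=\lceil\log(LK)\rceil$, so that $h\le11\log n$.

The greedy spanner $G$ of the input locations is computable in polynomial time.
It preserves distances within a factor $1+\eps$, and its length is $\lambda$ times that of a minimum spanning tree, where $1\le\lambda=O_\eps(1)$~\cite{rao,le}.
We split its edges at any input locations they pass through and delete duplicates.
Let $\mu$ be the length measure on $G$, so $\mu(G)\le\lambda\,\opt$.
Our parameters are
\[
M=k/\eps,\qquad r=\lceil(k\lambda/\eps)^{d-1}\rceil,\qquad
m=2^s=\text{the least power of two that is at least }k\sqrt{\lambda h}/\eps^2 .
\]

\paragraph{Cells and blocks.}
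Choose a shift uniformly from $\{0,\dots,2^h-1\}^d$.
For $0\le j\le h$, the \emph{level-$j$ hyperplanes} perpendicular to an axis are those at positions $\frac12-a+2^j\mathbb Z$, where $a$ is the shift along that axis.
They cut space into cubes of side $2^j$.
We repeatedly use the following fact.
\begin{quote}
$(\ast)$ For a fixed point, a fixed axis and $\tau\ge1$, the point is within distance $\tau$ of a level-$j$ hyperplane perpendicular to that axis with probability $O(\tau/2^j)$. Events of this kind for different axes are independent.
\end{quote}
We use \emph{two independent} shifts.
The closed cubes of the first grid are \emph{cells}, and the cubes of the second are \emph{blocks}.
Hyperplanes belong to the first grid unless stated otherwise.
The $2^d$ level-$h$ cells around $G$ are joined into a \emph{root} cell of level $h+1$, which contains $G$ in its interior.
Only cells inside the root are considered, and there are $n^{O(1)}$ of them.

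No vertex of $G$ lies on a hyperplane of either grid.
So $G$ meets these hyperplanes in finitely many points, which we ignore in integrals.
The level-$0$ hyperplanes cut the edges of $G$ into \emph{pieces}, each lying in one cell of every level.
An edge of length $\ell$ crosses at most $\sqrt d\,\ell$ of these hyperplanes.

\section{Approximation scheme for Euclidean PCTSP}\label{sec:scheme}

The algorithm has two parts.
The first is a dynamic program that finds a good tour, provided each cell comes with a list of guesses for the flow across its boundary.
The second constructs short lists that contain accurate guesses.

The following objects appear only in the analysis.
Route each edge from $P_c$ to $P_{c+1}$ of an optimal tour along a shortest path of $G$, in layer $c$, and cut it into pieces.
This gives a skeleton $F$ with $\partial F=b$ and $\len(F)\le(1+\eps)\opt$.
For a cell $Q$, let $F_Q$ consist of the arcs of $F$ in $Q$, let $b_Q$ be the restriction of $b$ to $Q$, and define the \emph{boundary charge}
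\[
\beta_Q=b_Q-\partial F_Q .
\]
It is supported on the boundary of $Q$, equals the sum of the boundary charges of the children of $Q$, and vanishes at the root.

A \emph{field} is an integrable function $g=(g_1,\dots,g_k):G\to(\R^d)^k$.
We write $\|g\|_1=\int|g|_1\,d\mu$, where $|\cdot|_1$ is the $\ell_1$-norm on $\R^{kd}$.
Let $v_c(x)$ be the sum of the unit direction vectors of the layer-$c$ arcs of $F$ through $x$.
Then $\|v\|_1=O(\opt)$.

A block $R$ is \emph{heavy} if $\int_R|v|_1\,d\mu>M\mu(R)$.
The maximal heavy blocks have disjoint interiors, so
\begin{equation}\label{eq:heavy}
\mu(\text{union of the heavy blocks})\le\|v\|_1/M=O(\eps/k)\,\opt .
\end{equation}
A cell is \emph{covered} if it lies inside a heavy block.
It is \emph{active} if its level is at least $s$ and none of its proper ancestors is covered.

\subsection{Computing the tour for given lists}

We first buy a cheap graph $S$ that makes connectivity easy to track.
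Its vertices are points of $G$ and its edges are segments.
A point that is not a vertex of $S$ counts as a component by itself.

\begin{lemma}\label{lem:patch}
One can compute in polynomial time a graph $S$ with $\E\len(S)=O(\eps/k)\,\opt$ such that, for every cell $Q$:
\begin{enumerate}
\item[(i)] the points of $G$ on the boundary of $Q$ lie in $O(r)$ components of $S$;
\item[(ii)] every edge of $S$ with an endpoint in the interior of $Q$ lies in $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a level-$0$ hyperplane $H$.
The level-$i$ hyperplanes perpendicular to $H$ cut it into half-open \emph{tiles} of side $2^i$.
Initially all points of $G\cap H$ are alive.
In round $i=0,\dots,h$, consider each level-$i$ tile with $N>r$ live points.
Connect these points by a tree of length $O(2^iN^{1-1/(d-1)})$, which exists for any $N$ points in a $(d-1)$-cube of side $2^i$~\cite{few}.
Then kill all but one of them.
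Each killed point is charged $O(2^ir^{-1/(d-1)})$.

A tree of round $i$ is put into $S$ if $H$ is a level-$i$ hyperplane.
This has probability $2^{-i}$ and is independent of the process inside $H$.
There are $O(\mu(G))$ crossings over all $H$, so $\E\len(S)=O(\mu(G)\,r^{-1/(d-1)})=O(\eps/k)\,\opt$.

Both properties are trivial for the root, so let $Q$ have level $j\le h$.
A facet of $Q$ lies in a hyperplane whose trees of rounds $0,\dots,j$ all belong to $S$.
It is covered by $2^{d-1}$ level-$j$ tiles, each with at most $r$ live points after round $j$.
This proves (i).
If $H$ meets the interior of $Q$, then it contributes only trees of rounds $i<j$, and a level-$i$ tile that meets the interior of $Q$ lies in $Q$.
This proves (ii).
\end{proof}

Let $\vec S$ contain each edge of $S$ in both directions and in all layers.
Then $\partial\vec S=0$ and $\len(\vec S)=2k\len(S)$.
Contract all arcs of $\vec S$, and call the resulting nodes \emph{sites}.
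Fix $p_0\in P_1$.
The \emph{terminals} of a cell $Q$ are the site of $(p_0,1)$ and the sites that contain a point of $G$ on the boundary of $Q$.
By (i) there are $O(kr)$ of them.

Let $A$ be a set of arcs along pieces in $Q$, and consider the graph on sites formed by $A$ and the switches in $Q$.
We call $A$ \emph{admissible} if each weak component that contains a switch also contains a terminal.
The \emph{signature} of $A$ is the partition of the terminals by components, with a flag on each part whose component contains a switch.

By (ii), a site that contains a point of $G\cap Q$ and a point not interior to $Q$ is a terminal of $Q$.
So if a child of $Q$ uses a site that is not one of its terminals, then no other child uses that site, and it is not a terminal of $Q$.
Also, every terminal of $Q$ is a terminal of some child.
Hence, given admissible sets in the children, their signatures determine the signature of the union and whether the union is admissible.

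Fix an orientation of each edge of $G$.
A \emph{uniform} set in $Q$ is obtained by choosing, for each layer, a subset of $\{\text{forward},\text{backward}\}$, and taking all pieces in $Q$ in the chosen directions.
There are at most $4^k$ uniform sets.

Suppose that each cell $Q$ of level at least $s$ has a list $\cC_Q$ of $k$-tuples of charges, with $\cC_{\rm root}=\{0\}$.
Algorithm~\ref{alg:dp} keeps a table entry for each cell, each $\beta\in\cC_Q$ and each signature.
The entry stores the admissible set of that signature that has been offered with the least value, together with this value.

\begin{algorithm}[ht]
\caption{\textsc{TourFromLists}}\label{alg:dp}
\begin{algorithmic}[1]
\For{each cell $Q$ of level at least $s$, bottom-up, and each $\beta\in\cC_Q$}
  \For{each uniform set $A$ in $Q$}
    \State offer $A$ with value $\len(A)+\|b_Q-\partial A-\beta\|_*$
  \EndFor
  \If{the level of $Q$ exceeds $s$}
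    \For{each choice of one entry per child, with guess $\beta_i$, set $A_i$ and value $V_i$}
      \State offer $\bigcup_iA_i$ with value $\sum_iV_i+\|\sum_i\beta_i-\beta\|_*$
    \EndFor
  \EndIf
\EndFor
\State $A\gets$ the set of least value stored at the root
\State \textbf{return} the tour given by Lemma~\ref{lem:skeleton} for $A$ together with $\vec S$
\end{algorithmic}
\end{algorithm}

A level-$s$ cell is \emph{simple} if it contains no vertex of $G$ and meets at most one edge.

\begin{lemma}\label{lem:simple}
The level-$s$ cells that are not simple have total measure at most $(\eps/k)\,\opt$.
\end{lemma}
\begin{proof}
Such a cell has diameter $\sqrt d\,m$.
If it meets two collinear edges, it contains a vertex.
Parallel edges that are not collinear are at distance at least $K/(\sqrt dL)>\sqrt d\,m$.
So every point of an edge $e$ in such a cell is within $\sqrt d\,m$ of a vertex, or of an edge not parallel to $e$.
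The sine of the angle between nonparallel edges is at least $1/(dL^2)$.
Each vertex or edge therefore accounts for a length $O(mL^2)$ of $e$.
The total is $O(n^4mL^2)=O_\eps(n^7\sqrt{\log n})\le\eps K/k$.
\end{proof}

\begin{lemma}\label{lem:dp}
Algorithm~\ref{alg:dp} returns a $\sigma$-tour of length at most
\[
(1+O(\eps))\,\opt+2k\len(S)+2\sum_{Q\text{ active}}\ \min_{\beta\in\cC_Q}\|\beta_Q-\beta\|_* .
\]
\end{lemma}
\begin{proof}
By induction and the triangle inequality, a set $A$ stored for $Q$ and $\beta$ has value at least $\len(A)+\|b_Q-\partial A-\beta\|_*$.
The root has only one terminal, so an admissible set there forms a skeleton together with $\vec S$.
By Lemma~\ref{lem:skeleton}, the output has length at most $2k\len(S)$ plus the least value at the root.

The active cells form a tree whose leaves are covered or have level $s$.
For a leaf $Q$ that is a simple cell, let $A_Q$ be the set of arcs that occur in $F_Q$.
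This set is uniform, and $\len(A_Q)+\|\partial F_Q-\partial A_Q\|_*\le\len(F_Q)$.
For any other leaf, let $A_Q$ contain all pieces in $Q$, in both directions and all layers.
Then $\partial A_Q=0$, so the same expression is at most $2k\mu(Q)+\len(F_Q)$.
For an inner cell, let $A_Q$ be the union over its children.

Each $A_Q$ contains every arc that occurs in $F_Q$.
Since $F$ is a skeleton, every switch in $Q$ is connected inside $Q$ to $(p_0,1)$ or to the boundary of $Q$.
So each $A_Q$ is admissible.

Let $\hat\beta_Q\in\cC_Q$ be closest to $\beta_Q$, and follow the entries for $\hat\beta_Q$ and the signature of $A_Q$ up the tree.
Recall that $b_Q-\beta_Q=\partial F_Q$ and that the charges $\beta_Q$ are additive.
Each error $\|\beta_Q-\hat\beta_Q\|_*$ is therefore paid at most twice, once at $Q$ and once at its parent.
The least value at the root is at most
\[
\len(F)+2k\sum_{Q\text{ a leaf, not simple}}\mu(Q)+2\sum_{Q\text{ active}}\|\beta_Q-\hat\beta_Q\|_* .
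\]
The middle term is $O(\eps)\,\opt$ by \eqref{eq:heavy} and Lemma~\ref{lem:simple}.
\end{proof}

\subsection{Splitting the flow into scales}

The last estimate in the next lemma is where the factor $\sqrt h$ is gained.

\begin{lemma}\label{lem:split}
There are fields $\Delta_i,\zeta_i$ for $0\le i<h$ and $y_j,\xi_j$ for $1\le j\le h$, depending only on $v$ and the blocks, with the following properties.
\begin{enumerate}
\item[(a)] The fields $\Delta_i$ and $y_i$ are constant on each level-$i$ block. The field $\Delta_i$ has integral zero on each level-$(i+1)$ block, and $\zeta_i$ has integral zero on each level-$i$ block.
\item[(b)] On every active cell of level $j\le h$ we have $v=y_j+\xi_j+\sum_{i<j}(\Delta_i+\zeta_i)$.
\item[(c)] $\|y_j\|_1=O(\opt)$, $\ \sum_i\|\zeta_i\|_1=O(\opt)$, and $\ \E\sum_j\|\xi_j\|_1=O(\log h)\,\opt$.
\item[(d)] $\sum_i\|\Delta_i\|_1=O\bigl(k\sqrt{\lambda h/\eps}\bigr)\opt=O(\eps m)\,\opt$.
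\end{enumerate}
\end{lemma}
\begin{proof}
For $x\in G$, let $\rho(x)$ be the largest level of a heavy block containing $x$, or $0$ if there is none.
Then $\{\rho=i\}$ is a union of level-$i$ blocks.
For $i\ge1$, the set $\{\rho<i\}$ is a union of level-$i$ blocks that are not heavy.
Let $u_i(x)$ be the $\mu$-average of $v$ over the block of level $\max(i,\rho(x))$ that contains $x$.
Since $u_i$ averages $v$ over the parts of a partition, $\|u_i\|_1\le\|v\|_1$.

Let $E_j$ be the set of points $x$ with $\rho(x)\ge j$ that are within $2^{j+1}$ of a level-$\rho(x)$ hyperplane of the block grid. Define
\[
\Delta_i=u_i-u_{i+1},\qquad \zeta_i=(v-u_0)\mathbf 1_{\{\rho=i\}},\qquad
y_j=u_j\mathbf 1_{\{\rho<j\}},\qquad \xi_j=v\mathbf 1_{E_j}.
\]
The field $\Delta_i$ vanishes on $\{\rho>i\}$.
On each remaining level-$(i+1)$ block, it is the average of $v$ over a child minus the average over the block.
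Property (a) follows from this and the definitions.

In (b), the sum telescopes to $v(x)$ when $\rho(x)<j$, and equals $\xi_j(x)$ when $\rho(x)\ge j$.
In the second case $x$ lies in a heavy block of level $\rho(x)$.
This block does not contain the parent of the active cell, which has side $2^{j+1}$.
Hence $x\in E_j$ and $\xi_j(x)=v(x)$.

The first two bounds in (c) are immediate.
For the third, suppose that $x$ lies in more than $q$ of the sets $E_j$.
Then for some $i>q$, namely $i=\rho(x)$, it is within $2^{i-q+1}$ of a level-$i$ hyperplane of the block grid.
By $(\ast)$ and a union bound over $i$, this has probability $O(h2^{-q})$.
So $x$ lies in $O(\log h)$ of the sets in expectation.

For (d), let $\Phi(t)=t^2$ for $|t|\le2M$, and $\Phi(t)=4M|t|-4M^2$ otherwise.
This function is convex and satisfies $0\le\Phi(t)\le4M|t|$.
For $|t|\le M$ and every real $\eta$,
\[
\Phi(t+\eta)-\Phi(t)-\Phi'(t)\eta\ \ge\ \min(\eta^2,M|\eta|).
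\]
Indeed, equality holds for $|\eta|\le M$, and convexity gives the rest.
Let a superscript $\nu$ denote one of the $kd$ coordinates, and apply the inequality with $t=u_{i+1}^\nu$ and $\eta=\Delta_i^\nu$.
On a level-$(i+1)$ block where $\Delta_i$ is not identically zero, $t$ is constant, and $|t|\le M$ because the block is not heavy.
The linear term integrates to zero by (a).
Summing over $i$ telescopes, and gives
\[
\sum_{i,\nu}\int\min\bigl((\Delta_i^\nu)^2,M|\Delta_i^\nu|\bigr)\,d\mu\ \le\ \sum_\nu\int\Phi(u_0^\nu)\,d\mu\ \le\ 4M\|v\|_1 .
\]
Values with $|\Delta_i^\nu|>M$ thus contribute at most $4\|v\|_1$ to $\sum_i\|\Delta_i\|_1$.
By Cauchy--Schwarz, the others contribute at most $\sqrt{hkd\,\mu(G)\cdot4M\|v\|_1}$.
Substituting $M=k/\eps$ and $\mu(G)\le\lambda\,\opt$ proves (d).
\end{proof}

\subsection{Computing the lists}

We now express $\beta_Q$ in terms of $v$.
Let $Q$ be a cell of level $j\le h$.
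For $0\le t\le j$, let $Z_t$ be the set of vertices of the level-$t$ grid on the boundary of $Q$.
For $z\in Z_t$ define the hat function
\[
\psi_{t,z}(x)=\prod_{\nu=1}^d\max\bigl(0,\,1-2^{-t}|x_\nu-z_\nu|\bigr).
\]
On the boundary of $Q$, the function $I_t\varphi=\sum_{z\in Z_t}\varphi(z)\psi_{t,z}$ is the piecewise multilinear interpolant of $\varphi$.
Fix a corner $o$ of $Q$, and let $I_{j+1}\varphi$ be the constant $\varphi(o)$.
Define a charge $\omega_{t,z}$ by
\[
\omega_{t,z}(\varphi)=2^{-t}\bigl(\varphi(z)-I_{t+1}\varphi(z)\bigr).
\]
The number $I_{t+1}\varphi(z)$ is a convex combination of values of $\varphi$ within $\sqrt d\,2^{t+1}$ of $z$.
Hence $\|\omega_{t,z}\|_*\le2\sqrt d$.
On the boundary of $Q$ we have $I_tI_{t+1}=I_{t+1}$, and therefore
\begin{equation}\label{eq:hats}
I_0\varphi=\varphi(o)+\sum_{t=0}^j\sum_{z\in Z_t}2^t\,\omega_{t,z}(\varphi)\,\psi_{t,z}.
\end{equation}

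Define $\bar\beta_Q$ in each layer by $\bar\beta_{Q,c}(\varphi)=\beta_{Q,c}(I_0\varphi)$.
This moves each unit of $\beta_Q$ by at most $\sqrt d$.
The paths of $F$ cross level-$j$ hyperplanes $O(2^{-j}\opt)$ times in expectation, and each crossing contributes to at most two level-$j$ cells.
Thus
\begin{equation}\label{eq:snap}
\E\sum_{j=s}^h\ \sum_{Q\text{ of level }j}\|\beta_Q-\bar\beta_Q\|_*=O(\opt/m).
\end{equation}

For a field $g$, put $\gamma_{t,z,c}(g)=2^t\int_Qg_c\cdot\nabla\psi_{t,z}\,d\mu$, and define
\[
B_{Q,t}(g)=\Bigl(\sum_{z\in Z_t}\gamma_{t,z,c}(g)\,\omega_{t,z}\Bigr)_{c\in[k]},
\qquad
N_{Q,t}(g)=\sum_{z\in Z_t}\sum_{c\in[k]}|\gamma_{t,z,c}(g)| .
\]
The map $B_{Q,t}$ is linear, $N_{Q,t}$ is a seminorm, and $\|B_{Q,t}(g)\|_*\le2\sqrt d\,N_{Q,t}(g)$.
Integrating along the arcs of $F_Q$ gives $\beta_{Q,c}(\psi)=b_{Q,c}(\psi)+\int_Qv_c\cdot\nabla\psi\,d\mu$ whenever $\psi$ is a hat function or a constant.
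Together with \eqref{eq:hats}, this yields
\begin{equation}\label{eq:expand}
\bar\beta_Q=\beta^0_Q+\sum_{t=0}^jB_{Q,t}(v),
\qquad\text{where}\quad
\beta^0_{Q,c}=b_{Q,c}(1)\,\delta_o+\sum_{t,z}2^t\,b_{Q,c}(\psi_{t,z})\,\omega_{t,z}.
\end{equation}
The tuple $\beta^0_Q$ is known to the algorithm.

\begin{lemma}\label{lem:trace}
Fix the blocks and a field $g$, and let $0\le t\le j\le h$. Over the random choice of the cells,
\[
\E\sum_{Q\text{ of level }j}N_{Q,t}(g)=O(2^{t-j})\,\|g\|_1 .
\]
If $g$ has integral zero on every level-$i$ block, the bound improves to $O(2^{\min(i,t)-j})\,\|g\|_1$.
\end{lemma}
\begin{proof}
On a level-$t$ cell $T\subseteq Q$, at most $2^d$ of the functions $\psi_{t,z}$ are nonzero, and none is unless $T$ touches the boundary of $Q$.
Inside $T$, the entries of $2^t\nabla\psi_{t,z}$ are bounded by $1$ and are $O(2^{-t})$-Lipschitz.
So $\sum_QN_{Q,t}(g)$ is at most $2^d$ times the integral of $|g|_1$ over the points within $2^t$ of a level-$j$ hyperplane.
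The first bound follows from $(\ast)$.

For the second we may assume $i\le t$.
By subadditivity we may also assume that $g$ is supported on one level-$i$ block $R$, with center $x$.
The sum is zero unless $x$ is within $2^{t+1}$ of some level-$j$ hyperplane $H$, which has probability $O(2^{t-j})$.

If $R$ lies in one level-$t$ cell, we can subtract from each $\nabla\psi_{t,z}$ its value at $x$, since $g$ has integral zero.
The sum is then $O(2^{i-t})\|g\|_1$.
This case contributes $O(2^{i-j})\|g\|_1$ to the expectation.

Otherwise $x$ is also within $2^i$ of a level-$t$ hyperplane $H'$, and the sum is $O(\|g\|_1)$.
By independence, the probability that this happens with $H'$ perpendicular to $H$ is $O(2^{i-t}\cdot2^{t-j})$.
If $H'$ is parallel to $H$, then it is a translate of $H$ by one of $0,\pm2^t,\pm2\cdot2^t,\pm3\cdot2^t$.
Applying $(\ast)$ to the seven corresponding translates of $x$ bounds the probability by $O(2^{i-j})$.
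\end{proof}

\begin{lemma}\label{lem:lists}
From the input and the two shifts, one can compute lists $\cC_Q$ of size $2^{O(km^{d-1})}$, in time $2^{O(km^{d-1})}n^{O(1)}$, such that
\[
\E\sum_{Q\text{ active}}\ \min_{\beta\in\cC_Q}\|\beta_Q-\beta\|_*=O(\eps)\,\opt .
\]
\end{lemma}
\begin{proof}
The root has no error, so let $Q$ have level $j$ with $s\le j\le h$.

\emph{Dictionaries.}
For $0\le a\le j$, the dictionary $\mathcal D_{Q,a}$ consists of the following $k$-tuples of charges.
\begin{itemize}
\item For each $z\in Z_a$ and $c\in[k]$, the tuple with $\omega_{a,z}$ in layer $c$ and zero elsewhere.
\item For each level-$a$ block $R$ and each standard basis vector $e$ of $\R^{kd}$, the tuple
\[
\frac{\sum_{t\le a}B_{Q,t}(e\mathbf 1_R)}{\sum_{t\le a}N_{Q,t}(e\mathbf 1_R)},
\]
provided the denominator is nonzero.
\end{itemize}
All of these are computable without knowing $F$, and have norm at most $2\sqrt d$.
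A nonzero denominator requires $R$ to be within $2^a$ of the boundary of $Q$.
Hence $|\mathcal D_{Q,a}|=O(k2^{(j-a)(d-1)})$.

\emph{Coefficients.}
Write $\Delta'_a=\Delta_a$ for $a<j$, and $\Delta'_j=y_j$. Put
\[
\Gamma_{Q,a}=B_{Q,a}\Bigl(\xi_j+\sum_{i<j}\zeta_i+\sum_{i<a}\Delta_i\Bigr)+\sum_{t\le a}B_{Q,t}(\Delta'_a).
\]
Each term $B_{Q,t}(\Delta_i)$ with $i<j$ occurs in exactly one of these, namely for $a=\max(i,t)$.
So if $Q$ is active, then \eqref{eq:expand} and Lemma~\ref{lem:split}(b) give
\[
\bar\beta_Q=\beta^0_Q+\sum_{a=0}^j\Gamma_{Q,a}.
\]
The first summand of $\Gamma_{Q,a}$ is a linear combination of dictionary elements of the first kind.
Since $\Delta'_a$ is constant on level-$a$ blocks, the second is a combination of elements of the second kind.
The resulting coefficient vector has $\ell_1$-norm
\[
w_{Q,a}=N_{Q,a}\Bigl(\xi_j+\sum_{i<j}\zeta_i+\sum_{i<a}\Delta_i\Bigr)+\sum_{R,e}|\Delta'_a(R)\cdot e|\sum_{t\le a}N_{Q,t}(e\mathbf 1_R).
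\]
This is defined whether or not $Q$ is active.
For fixed blocks, Lemmas~\ref{lem:split}(a) and~\ref{lem:trace} give
\begin{equation}\label{eq:weights}
\E\!\!\sum_{Q\text{ of level }j}\!\!w_{Q,a}
=O\Bigl(2^{a-j}\|\xi_j\|_1+\sum_{i<j}2^{\min(i,a)-j}\|\zeta_i\|_1+\sum_{i<a}2^{i-j}\|\Delta_i\|_1+2^{a-j}\|\Delta'_a\|_1\Bigr).
\end{equation}

\emph{Rounding.}
Let $q=j-a$ and $\theta_q=\min(1,4^{q-s})$.
If $q\ge s$, replace the coefficient vector by zero.

Now suppose $q<s$.
We always have $w_{Q,a}=O(h\|v\|_1)\le2^{\kappa h}$, for a sufficiently large integer $\kappa$ depending only on $d$.
Let $U$ be the least power of two in $[2^{-\kappa h},2^{\kappa h}]$ with $U\ge w_{Q,a}$, and let $J=|\mathcal D_{Q,a}|$.
Round each coefficient toward zero to a multiple of $\theta_qU/J$.

In both cases $\Gamma_{Q,a}$ changes by $O(\theta_qw_{Q,a}+2^{-\kappa h})$ in norm.
For large $\kappa$, the terms $2^{-\kappa h}$ add up to at most $1\le\eps\,\opt$ over all $Q$ and $a$.

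A rounded vector is specified by $U$ and an integer vector of dimension $J$ and $\ell_1$-norm at most $J4^{s-q}$.
The number of such integer vectors is at most
\[
2^J\binom{J+J4^{s-q}}{J}=2^{O(J(s-q))}.
\]
Let $\cC_Q$ consist of $\beta^0_Q$ plus the sum of the corresponding dictionary combinations, over all possible choices of $U$ and of the integer vector for $q=0,\dots,s-1$.
This list does not depend on $F$, and it can be enumerated in the stated time.
Since $\log h\le2s$ and $d\ge2$,
\[
\log|\cC_Q|=O\Bigl(s\log h+\sum_{q<s}k2^{q(d-1)}(s-q)\Bigr)=O(km^{d-1}).
\]

\emph{Total error.}
By \eqref{eq:snap}, it remains to multiply \eqref{eq:weights} by $\theta_{j-a}$ and sum over $j$ and $a$.
We use
\[
\sum_{q\ge0}\theta_q2^{-q}\le3/m .
\]
The norms in \eqref{eq:weights} receive the following total coefficients.
\begin{itemize}
\item The coefficient of $\|\xi_j\|_1$ is $O(1/m)$, and that of $\|y_j\|_1$ is $O(\theta_0)=O(1/m^2)$.
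\item The coefficient of $\|\Delta_i\|_1$ is $O\bigl(\sum_{a\ge i}2^{i-a}\sum_{j\ge a}\theta_{j-a}2^{a-j}\bigr)=O(1/m)$.
\item For $\|\zeta_i\|_1$, the terms with $a\ge i$ give $O(1/m)$ in the same way.
For each $j>i$, the terms with $a<i$ give $O(\sum_{q>j-i}\theta_q2^{-q})=O(\min(1/m,2^{i-j}))$.
Summing over $j$, the coefficient is $O(s/m)$.
\end{itemize}
Now take the expectation over the blocks and apply Lemma~\ref{lem:split}(c,d).
The total is
\[
O\Bigl(\frac{\log h}{m}+\frac{h}{m^2}+\eps+\frac sm\Bigr)\opt .
\]
This is $O(\eps)\,\opt$, because $m\ge\sqrt h/\eps^2$ and $\log h\le2s=O(\sqrt m)$.
\end{proof}

\subsection{Solving Euclidean PCTSP}

\scheme*
\begin{proof}
Fix the order.
By Lemmas~\ref{lem:patch}, \ref{lem:dp} and~\ref{lem:lists}, Algorithm~\ref{alg:dp} returns a tour of expected length $(1+O(\eps))\opt$.
There are $2^{2dh}=n^{O(1)}$ pairs of shifts, so we try all of them and keep the shortest tour.
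Rescaling $\eps$ gives the ratio $1+\eps$.

A cell has $2^{O(km^{d-1})}$ guesses and $(kr)^{O(kr)}$ signatures.
Each offer combines at most $2^d$ entries and solves $k$ minimum-cost flow problems of polynomial size.
Since $m=O_\eps(k\sqrt{\log n})$ and $r=O_\eps(k^{d-1})$, the running time is as stated.
If the order is free, we try all $(k-1)!\le2^{k\log k}$ cyclic orders.

For $d=3$ the bound is $n^{O_\eps(k^3)}$.
For $d=2$, the inequality $Ck^2\sqrt{\log n}\le C^2k^4+\log n$ shows that it is at most $2^{O_\eps(k^4)}n^{O(1)}$.
The two special cases follow.
\end{proof}

\paragraph{Remark.}
In $\R^3$ the count has no room to spare.
Spending $\log\log n$ bits on every coefficient would give the running time $n^{O(\log\log n)}$.
This is why Lemma~\ref{lem:lists} rounds the many fine coefficients to constant relative precision, and only the few coarse ones more accurately.

\section{APX-hardness for a prescribed order in $\R^2$}\label{sec:hard}

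With the order fixed, a truth value has to be stored in the tour itself.
We store it in the choice between the two perfect matchings of a long cycle.

We reduce from 3SAT in which every variable occurs five times.
It is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates a fixed positive fraction of the clauses~\cite{feige}.
Replace each variable $x$ by $x_1,\dots,x_5$ and $x'_1,\dots,x'_5$.
Add \emph{left} clauses $x_i\vee x'_i$ and \emph{right} clauses $\neg x'_i\vee\neg x_{i+1}$, with indices modulo $5$.
These ten clauses hold exactly when all the $x_i$ are equal and all the $x'_i$ have the opposite value.
In the original clauses, which we call \emph{top} clauses, replace the $i$-th occurrence of $x$ by $x_i$ if it is positive and by $x'_i$ if it is negated.

Let $N$ be the number of variables of the new formula.
Each variable lies in one left clause, one right clause and at most one top clause.
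Left and top clauses are \emph{positive}, and right clauses are \emph{negative}.
An assignment violating $u$ new clauses yields an assignment violating at most $5u$ original ones.
So for some constant $\delta>0$, it is NP-hard to decide whether the new formula is satisfiable or every assignment violates at least $\delta N$ clauses.

\subsection{Variable gadget}

Let $Z$ be one more than the number of clauses.
Give each clause its own line of the integer grid.
Left clauses get vertical lines with abscissa in $[-2Z,-Z-1]$, and right clauses get vertical lines with abscissa in $[Z+1,2Z]$.
Top clauses get horizontal lines with ordinate in $[Z+1,2Z]$, and one spare line in this range serves the variables without a top clause.
For a variable $x$, let $C_x$ be the boundary of the rectangle formed by its three lines and the horizontal line at ordinate $-2Z$.
The sides have lengths between $2Z$ and $4Z$, so distance along $C_x$ is at most four times Euclidean distance.

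Color the integer points black and white like a checkerboard.
Let $B_x$ and $W_x$ be the black and white points of $C_x$, so that $|B_x|=|W_x|\le8Z$.
A unit edge of $C_x$ is \emph{positive} if it leads counterclockwise from black to white, and \emph{negative} otherwise.
All rectangles that use a given line traverse it in the same direction, so they agree on these signs.
On each clause line, consider the part where the running coordinate is in $[-Z,Z]$.
Put a \emph{mark} at the midpoint of each of the $Z$ unit edges there that have the sign of the clause.

The \emph{free step} of $x$ is a pair of consecutive classes, made of integer points and marks, in which the second class arises from the first by replacing one copy of $B_x$ with $W_x$.
For this step define the $1$-Lipschitz function
\[
\varphi(p)=\max\bigl(0,\tfrac12-\operatorname{dist}(p,B_x)\bigr)-\max\bigl(0,\tfrac12-\operatorname{dist}(p,W_x)\bigr).
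\]
The \emph{slack} of a tour edge from $p$ to $q$ is $|p-q|-\varphi(p)+\varphi(q)\ge0$.
If $\tau_x$ is the total slack of the step, then its edges have total length $|B_x|+\tau_x$.
An edge of the step is \emph{tight} if it has positive length and zero slack.
We say that $x$ \emph{serves} the marks that are endpoints of its tight edges.

\begin{lemma}\label{lem:gadget}
In any $\sigma$-tour, each edge of the free step of $x$ that is not tight has slack at least a tenth of its length.
The variable $x$ serves only marks of its own clauses.
For at least one of the two signs, it serves at most $80\tau_x$ marks of that sign.
\end{lemma}
\begin{proof}
All locations lie in $\frac12\mathbb Z^2$.
The function $\varphi$ equals $\frac12$ on $B_x$, $-\frac12$ on $W_x$, and $0$ at all other locations.
The smallest positive distances in $\frac12\mathbb Z^2$ are $\frac12,\frac{\sqrt2}2,1,\frac{\sqrt5}2$, which gives the first claim.
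A tight edge either joins $B_x$ to $W_x$ at distance $1$, or joins $B_x$ to a mark or a mark to $W_x$ at distance $\frac12$.
The integer points next to a mark lie on no perpendicular side of any rectangle.
So every tight edge runs along $C_x$, in the direction from black to white.
This gives the second claim.

Let $f$ be the net counterclockwise flow of the tight edges along $C_x$.
Let $f_0$ be $1$ on positive edges and $0$ on negative edges, which is the flow of a perfect matching from $B_x$ to $W_x$.
Next to a served positive mark there is a half-edge with $f-f_0\ge0$.
Next to a served negative mark there is a half-edge with $f-f_0\le-1$.

Suppose that $x$ serves at least $a$ marks of each sign, and pick $a$ half-edges of each kind.
Let $\psi$ be a function on $C_x$ whose counterclockwise derivative is $1$ on the first kind, $-1$ on the second, and $0$ elsewhere.
It is well defined and $4$-Lipschitz, so it extends to a $4$-Lipschitz function on the plane.
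The flow $f_0$ has the same net outflow at each location as all the edges of the step together.
Therefore
\[
\frac a2\le\int_{C_x}(f-f_0)\,\psi'=\sum_{p\to q\text{ not tight}}\bigl(\psi(p)-\psi(q)\bigr)\le4\cdot10\,\tau_x . \qedhere
\]
\end{proof}

\subsection{Full construction}

The first class consists of all marks and, for each variable $x$, a fixed copy and a \emph{moving} copy of $B_x$.
Each later class arises from the previous one by a \emph{step} that displaces one moving copy.

An \emph{excursion of length $\ell$} is a sequence of \emph{short} steps.
It translates the moving copy by $(\frac12,\frac12)$ in five equal steps, slides it counterclockwise by $\ell$ along the translated rectangle in steps of $\frac16$, and translates it back in five equal steps.
For each variable $x$ in turn, we perform the free step, an excursion of length $1$ and an excursion of length $2$.
The moving copy is then back at $B_x$.
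In particular, the last step of the last variable leads back to the first class.
This defines $O(N)$ classes of equal, polynomial size, and their cyclic order $\sigma$.

Let $\ell_0$ be the total distance traveled by the moving points, counting $1$ per point in a free step.
Each of them travels $4+2\sqrt2<7$, so $\ell_0\le56NZ$.

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, then $\opt\le\ell_0$.
\end{lemma}
\begin{proof}
Let $A$ contain an arc for each move of a point, in the layer of its step.
In the free step of $x$, use the positive edges of $C_x$ if $x$ is true and the negative edges otherwise, and split these arcs at marks.
Then $\partial A=b$ and $\len(A)=\ell_0$.

Marks and points of the sets $B_x$ occur in every class, so switches join all $k$ nodes at such a location.
The second excursion of $x$ connects consecutive points of $B_x$, and all rectangles share black points on the bottom line.
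Every position of a moving point is connected to $B_x$ by its later moves.
Every mark is reached in the free step of a variable that satisfies its clause.
So $A$ is a skeleton, and Lemma~\ref{lem:skeleton} applies.
\end{proof}

\begin{lemma}\label{lem:no}
If some $\sigma$-tour has length $\ell_0+\tau$, then some assignment violates at most $120\tau/Z$ clauses.
\end{lemma}
\begin{proof}
Consider a short step in which the points of a set $X$ move by $\eta\le\frac16$.
Define slack as before, using $\varphi(p)=\max(0,\eta-\operatorname{dist}(p,X))$.
The points of $X$ are at least $\sqrt2$ apart, so $\varphi$ vanishes at their new positions.
The edges of the step therefore have total length $\eta|X|$ plus their total slack.
It follows that $\tau$ is the total slack over all steps.

Every mark is at distance at least $\frac1{2\sqrt2}>\frac13$ from every other location in the instance.
So in a short step, an edge of positive length with an endpoint at a mark has slack at least $\frac16$.
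In a free step, such an edge is tight or has slack at least $\frac1{20}$, by Lemma~\ref{lem:gadget}.
The tour is connected, so every mark is an endpoint of an edge of positive length.
Hence at most $40\tau$ marks are served by no variable.

Set $x$ to true if it serves at least as many positive marks as negative marks, and to false otherwise.
By Lemma~\ref{lem:gadget}, $x$ serves at most $80\tau_x$ marks of clauses that it does not satisfy.
The violated clauses therefore have at most $40\tau+80\tau$ marks in total, and each of them has $Z$ marks.
\end{proof}

\hardness*
\begin{proof}
If the formula is satisfiable, then $\opt\le\ell_0$ by Lemma~\ref{lem:yes}.
If every assignment violates at least $\delta N$ clauses, then Lemma~\ref{lem:no} gives
\[
\opt\ge\ell_0+\frac{\delta NZ}{120}\ge\Bigl(1+\frac{\delta}{6720}\Bigr)\ell_0 .
\]
Any $\eps_0<\delta/6720$ works.
\end{proof}

\section{Conclusion}

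In two and three dimensions, Euclidean PCTSP has a PTAS for every constant number of colors.
With an unbounded number of colors it has none, even for a prescribed order, unless P${}={}$NP.
Our description of a cell boundary takes on the order of $(\log n)^{(d-1)/2}$ bits, which is too long for polynomial time once $d\ge4$.
Whether a constant number of colors allows a PTAS in $\R^4$ remains open.
So does the existence of a scheme with running time $f(k,\eps)\,n^{O(1)}$ in $\R^3$.

\end{document}
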